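\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theorembodyfont{\normalfont}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newcommand{\step}{\par\smallskip\noindent$\bullet$\ }
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\vep}{\varepsilon}
\newcommand{\Dm}{\Delta_N^{\rm max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

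\begin{document}
\title{The Error of the Diagonal Approximation\\ for the Unitary Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine, as $N\to\infty$, the leading term of the difference between
$t/N$ and the diagonal contribution to the form factor of $U(N)$, uniformly
over all even times $t\ge2$ and all times $t\ge e\sqrt N$. For the remaining
odd times we obtain an upper bound. The error has a transition at
$t=e\sqrt N-\frac54\log N+O(1)$, beyond which it is asymptotic to an explicit
bounded factor times $N/\binom{N+t-1}{t}$.
\end{abstract}

\tableofcontents

\section{Introduction}

The {\em form factor} of an ensemble of unitary matrices records the pair
correlations of the eigenphases. For the group $U(N)$, with $\bE$ and $\bP$
referring to Haar measure, it is
\[K_N(t):=\frac1N\,\bE\,|\tr U^t|^2=\min(t/N,1)\qquad(t=1,2,\ldots).\]
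Written out in matrix entries, $|\tr U^t|^2$ is a sum over pairs of closed index
sequences. These take the place of the periodic orbits of semiclassical theory,
where Berry's {\em diagonal approximation} \cite{Be} pairs each orbit only with
itself. Degli Esposti and Knauf \cite{DK} proposed to test this approximation
on the group. There it reads $\frac tN\Dm(t)$, with
\[\Dm(t):=\sum_{i_1,\ldots,i_t=1}^N\bE\prod_{k=1}^t|U_{i_ki_{k+1}}|^2
\qquad(i_{t+1}:=i_1).\]
Our subject is
\[R_N(t):=\Dm(t)-1,\]
which for $t\le N$ is the relative error of the approximation. One has
$R_N(1)=0$.

The main theorem of \cite{DK} assumes a combinatorial conjecture and concludes
that $R_N(t)\to0$, uniformly for $t/N$ in an interval $[\vep,C-\vep]$.
Berkolaiko \cite{B2} removed the assumption. He observed that
$\Dm(t)=\bE\tr M^t$ for the doubly stochastic matrix $M_{ij}:=|U_{ij}|^2$. Thus,
with $P$ the orthogonal projection onto the complement of
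$\one=(1,\ldots,1)^T$,
\[R_N(t)=\bE\tr A^t,\qquad A:=PMP=M-\one\one^T/N.\]
From a moment bound for $\|A\|$ he obtained $R_N(t)=O(1/N)$ for $t\ge6$, and he
conjectured that the convergence is faster than any power of $N$ when $t/N$ is
fixed. To our knowledge his is the best published estimate for such $t$. The
spectrum of $M$ and mean traces of low powers had been studied in
\cite{B1,ZKSS}.

Here we find the asymptotic value of the error. It is made up of two terms,
\[G_N(t):=\begin{cases}N^{-t/2}e^{t^2/(4N)}&t\text{ even}\\0&t\text{ odd}\end{cases}
\qquad\text{and}\qquad\kappa_N(t)L_N(t),\]
where
\[L_N(t):=N\binom{N+t-1}{t}^{-1},\qquad
\kappa_N(t):=\exp\Big(-1+\frac{N}{2(t^2-N)}\Big)\quad(t\ge2\sqrt N).\]
Put $t_N:=e\sqrt N-\frac54\log N$. We prove that, as $N\to\infty$,
\begin{align*}
R_N(t)&=G_N(t)+o(N^{-t/2})&&\text{if }t\ge2\text{ and }t-t_N\to-\infty,\\
R_N(t)&\sim\kappa_N(t)L_N(t)&&\text{if }t-t_N\to+\infty,
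\end{align*}
and that the two terms add in the window $t=t_N+O(1)$. There is no upper
restriction on $t$. For instance,
\[\Dm(N)-K_N(N)\sim\frac{2\sqrt\pi}{e}\,N^{3/2}\,4^{-N}.\]
For odd $t$ below the window, the result is only an upper bound. The
combinatorial conjecture of \cite{DK} is neither used nor decided.

Several ideas are borrowed. The reduction to derangements is due to
\cite{DK}, and the link with the second eigenvalue of $M$ to \cite{B2}. Sommers
and Khoruzhenko \cite{SK} used the hook expansion to compute mean traces in the
real Ginibre ensemble (see also \cite{FR}), and their product formula is the
origin of the term $G_N$. Separating a few large entries from a remainder
controlled by concentration of measure is a method used by Bordenave and Caputo
\cite{BC} and Augeri \cite{Au} for large deviations of Wigner matrices.

The argument is arranged as follows.

In {\bf Sect.\ \ref{s2}} we express $R_N(t)$ through positive operators on the
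group algebra of $S_t$. Positivity allows us to discard terms without following
the signs of the Weingarten function.

In {\bf Sect.\ \ref{s3}} the index sequences are sorted by the multiplicities of
their letters, and the classes are estimated.

{\bf Sect.\ \ref{s4}} evaluates the two surviving contributions and so treats
$t=o(N)$ (Prop.\ \ref{short}).

{\bf Sect.\ \ref{s5}} shows that a norm $\|A\|$ of order one is caused by a
single large entry, up to a negligible event.

In {\bf Sect.\ \ref{s6}} we deduce the tail of the second eigenvalue of $M$ at
levels bounded away from zero, including its constant (Thm.\ \ref{tail}). This
treats $t\ge\vep N$.

The two ranges are joined in {\bf Sect.\ \ref{s7}}, which contains the main
result (Thm.\ \ref{main}).

Throughout, $N$ is large, and $c,C$ are positive constants, independent of $N$
and $t$, which may change from line to line. The symbol $\|\cdot\|$ denotes the
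Euclidean or the operator norm.

\section{Hooks and the Symmetric Group}\label{s2}

In Sections \ref{s2}--\ref{s4} we assume $2\le t\le N/100$. We write
$(N)_t:=N(N+1)\cdots(N+t-1)$, so that $L_N(t)=Nt!/(N)_t$. For a permutation
$\pi$, let $|\pi|$, $\fix(\pi)$ and $a(\pi)$ be its numbers of cycles, fixed
points and $2$--cycles. $D_t\subset S_t$ is the set of derangements, and a
{\em pairing} is a permutation all of whose cycles have length two.

$S_t$ acts on the {\em words} $i\in[N]^t$ by permuting positions, and on itself
by conjugation. An operator which intertwines these actions is called
{\em invariant}. The stabilizer of $i$ is denoted by $S(i)$. All $\ell^2$
spaces carry counting measure.

We use the integration formula \cite{Sam,CS} in the form
\begin{equation}\label{wg}
\bE\prod_{k=1}^tM_{i_ki'_k}=\ip{1_{S(i)}}{W1_{S(i')}}.
\end{equation}
Here $W$ is convolution with the Weingarten function. On the two-sided ideal of
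$\ell^2(S_t)=\bC[S_t]$ belonging to a partition $\lambda$, it is the scalar
$\prod_{(p,q)\in\lambda}(N+q-p)^{-1}$. Set
\[T:=(N)_tW-1.\]
A function has {\em level} at most $k$ if it lies in the sum of the ideals with
$\lambda_1\ge t-k$. By Young's rule this holds for every function that is
invariant under right multiplication by the permutations of some
$(t-k)$--element set.

\begin{lemma}\label{level}
$T\ge0$, and $T\le C\frac tN\,1.05^k$ on the functions of level at most $k$. If
$t\le6\sqrt N$, then $\|T\|\le C$.
\end{lemma}
\begin{proof}
The first row of $\lambda$ cancels the first $\lambda_1$ factors of $(N)_t$.
What remains is a product of $t-\lambda_1$ ratios, each between $1$ and
$\theta:=\frac{N+t}{N-t}\le1.03$. So $0\le T\le\theta^k-1\le
k(\theta-1)\theta^k$ on level at most $k$. For the last claim take $k=t$.
\end{proof}

Define invariant operators $B:\ell^2([N]^t)\to\ell^2(S_t)$, $\Gamma$ and
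$\Gamma_0$ by
\[Be_i:=1_{S(i)\cap D_t},\qquad\Gamma:=BP^{\otimes t}B^*,\qquad\Gamma_0:=BB^*.\]
Then $0\le\Gamma\le\Gamma_0$. Let $\cZ$ be the average of all $t$--cycles,
acting on words or, by conjugation, on $\ell^2(S_t)$.

\begin{proposition}\label{trace}
$(N)_tR_N(t)=\tr\big(\cZ(1+T)\Gamma\big)$.
\end{proposition}
\begin{proof}
By (\ref{wg}), $\bE M^{\otimes t}=F^*WF$ with $Fe_i:=1_{S(i)}$. If $\pi$ has a
fixed point, then $F^*e_\pi$ has a tensor factor $\one$, which is annihilated by
$P$. Hence $FP^{\otimes t}=BP^{\otimes t}$ and
$\bE A^{\otimes t}=P^{\otimes t}B^*WBP^{\otimes t}$. Now use
$\tr A^t=\tr(\cZ A^{\otimes t})$.
\end{proof}

On a $t$--cycle the irreducible character $\chi_\lambda$ equals $\pm1$ if
$\lambda$ is a hook, and $0$ otherwise (see \cite{Sag}). Accordingly $\cZ$ acts
on an irreducible subspace as $\pm1/\chi_\lambda(e)$ or as $0$. So
\[h(X):=\tr(|\cZ|X)\]
is a positive trace on the invariant operators. Working on each isotypic
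component, one gets for invariant $X,Y$
\begin{align}
|\tr(\cZ XY)|&\le h(XY)\le\|X\|\,h(Y)\qquad\text{if }X,Y\ge0,\label{pos}\\
|\tr(\cZ XY^*)|^2&\le h(XX^*)\,h(YY^*).\label{cs}
\end{align}
In particular $h(XY)$ is monotone in $Y$ when $X\ge0$.

\begin{lemma}\label{hooks}
\begin{enumerate}
\item If $X\ge0$ is invariant and its range contains at most $\nu$ hooks,
counted with multiplicity, then $h(X)\le\nu\|X\|$.
\item The permutation representation on the rearrangements of a word with $k$
distinct letters contains $2^{k-1}$ hooks.
\item The permutation representation on the set partitions of $[t]$ with
prescribed block sizes contains $2^{r-1}$ hooks, where $r$ is the number of
distinct sizes.
\end{enumerate}
\end{lemma}
\begin{proof}
For an invariant orthogonal projection, $h$ counts the hooks in the range. This
gives Part 1. The exterior algebra $\bigwedge\bC^t$ consists of two copies of
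every hook. So for a subgroup $J$ the number of hooks in $\ell^2(S_t/J)$ is
$\frac12\dim(\bigwedge\bC^t)^J$. The $S_s$--invariants of $\bigwedge\bC^s$ are
spanned by $1$ and the sum of the basis vectors. Therefore the invariants of a
Young subgroup with $k$ blocks form the exterior algebra on the $k$ block sums.
If blocks of equal size may also be permuted, one generator is left for each
size.
\end{proof}

Let $E$ be multiplication by the indicator of the pairings, and $E':=1-E$. For
even $t$, let $\xi$ be that indicator normalized to length one, and put
$g(x):=x(x+2)\cdots(x+t-2)$. By Lemma \ref{hooks} the only hook in the range of
$E$ is $\bC\xi$, so
\begin{equation}\label{xi}
\cZ E=|\cZ|E=\xi\xi^*.
\end{equation}
For odd $t$ we have $E=0$, and we put $g:=0$.

\begin{lemma}\label{pair}
Let $t\le6\sqrt N$ be even. Then $h(E\Gamma_0)=g(N)$ and $h(E\Gamma)=g(N-1)$.
Both equal $N^tG_N(t)(1+O(t/N))$, and
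\[\ip{\xi}{W\xi}=N^{-t}(1+O(t/N)).\]
\end{lemma}
\begin{proof}
If the union of two pairings consists of $k$ loops, the corresponding entries of
$\Gamma_0$ and $\Gamma$ are $N^k$ and $(\tr P)^k$. The sum of $x^k$ over one of
the two pairings is $g(x)$. Indeed, the partner of a given point either closes a
loop or is chosen in one of $t-2$ other ways, and in each case $t$ is reduced by
two. Taking logarithms gives the asymptotics of $g$, since $t^3/N^2\le36t/N$.

Multiplication $K$ by the sum of all transpositions has the eigenvalues
$\sum_{(p,q)\in\lambda}(q-p)$. So $N^tW=\exp(-K/N+O(t/N))$ on each ideal, and
$\|K\|\le18N$. It follows that
$|\ip{\xi}{N^tW\xi}-1|\le C(\|K\xi\|+t)/N$. A permutation differs by a
transposition from at most two pairings, whence $\|K\xi\|^2\le2\binom t2$.
\end{proof}

\section{Words of a Given Type}\label{s3}

The {\em type} $b$ of a word is the vector of multiplicities of the $N$ letters.
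$B$ annihilates a word in which some letter occurs exactly once, and we exclude
these types from now on. Let $B_b$ be the restriction of $B$ to the words of
type $b$, and $\Gamma_b:=B_bB_b^*$. Then $\Gamma_0=\sum_b\Gamma_b$. We attach the
following data to $b$:
\begin{itemize}
\item the number $j$ of letters of multiplicity two;
\item the multiplicities $s_1,\ldots,s_v$ that are at least three, with $s_1$
the largest, and their sum $m=t-2j$;
\item if $v\ge1$, a fixed letter of multiplicity $s_1$, called the {\em hub};
\item the number $\ell:=t-\max b$. Note that $j+v\le\ell+1$.
\end{itemize}

We first control the effect of the projection $P^{\otimes t}$.

\begin{lemma}\label{centre}
$0\le\Gamma_0-\Gamma\le\frac tN\sum_b(j+v)\Gamma_b$.
\end{lemma}
\begin{proof}
We have $1-P^{\otimes t}\le\sum_{k=1}^tQ_k$, where $Q_k$ averages over the
$k$th letter. Let $\phi$ be in the range of $B^*$, and fix all letters of $i$
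except $i_k$. Then $\phi(i)=0$ unless $i_k$ is one of the fixed letters, and in
that case the number of distinct fixed letters is the value of $j+v$ for $i$.
The Cauchy--Schwarz inequality gives
$\ip{\phi}{Q_k\phi}\le N^{-1}\sum_i(j+v)|\phi(i)|^2$.
\end{proof}

For a parameter $y\ge9$ set
\[\beta_y(b):=j!\,(1-1/y)^{-j}
\sum_{\pi\in S_{s_1}\times D_{s_2}\times\cdots\times D_{s_v}}
y^{\fix(\pi)+a(\pi)}\,v^{|\pi|}.\]
For $v=0$ the sum is $1$, and the empty permutation counts as a pairing.

\begin{lemma}\label{norms}
For every type $b$,
\begin{equation}\label{hb}
h(\Gamma_b)\le2^{j+v}\beta_y(b),\qquad
h(T\Gamma_b)\le C\frac tN\,1.05^\ell\,2^{j+v}\beta_y(b).
\end{equation}
Moreover, with $\pi$ ranging over $D_{s_1}\times\cdots\times D_{s_v}$ and
$a=a(\pi)$,
\begin{align}
h(E\Gamma_b)&\le\sum_{\pi\text{ a pairing}}\frac{(a+j)!}{a!}\,v^{|\pi|},\label{hE}\\
h(E'\Gamma_b)&\le2^{\sqrt{2m}}\sum_{\pi\text{ not a pairing}}
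\frac{(a+j)!}{a!}\,v^{|\pi|}.\label{hE'}
\end{align}
\end{lemma}
\begin{proof}
\step Let $X:e_i\mapsto f_i$ be an invariant operator defined on the words of
type $b$, with $f_i\ge0$. The symmetric matrix $X^*X$ has nonnegative entries
and constant row sums. So for any fixed $i$
\begin{equation}\label{row}
\|X\|^2=\sum_{\sigma\in S_t}\sum_{i'}f_i(\sigma)f_{i'}(\sigma).
\end{equation}
Call $\sigma$ {\em adapted} to $i$ if $\sigma\in S(i)$ and all fixed points of
$\sigma$ are positions of the hub. Such a $\sigma$ consists of $j$
transpositions and an element $\pi$ of
$S_{s_1}\times D_{s_2}\times\cdots\times D_{s_v}$. If it is also adapted to a
word $i'$ of type $b$, then each letter of multiplicity two in $i'$ occupies one
of the $a(\pi)+j$ two-cycles of $\sigma$. Each of the other $|\pi|$ cycles
carries one of $v$ letters. The number of such $i'$ is therefore at most
\begin{equation}\label{recol}
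\frac{(a+j)!}{a!}\,v^{|\pi|}\le j!\,(1-1/y)^{-j}y^av^{|\pi|},
\end{equation}
by the binomial theorem. Thus $\|B_b\|^2\le\beta_y(b)$. Together with Lemma
\ref{hooks}, these counts prove the first part of (\ref{hb}) and (\ref{hE}).

\step Let $E_\mu$ be the projection onto the conjugacy class $\mu$. A function
in the range of $E_\mu B_b$ depends only on the set partition into cycles. If
$E_\mu B_b\ne0$, the parts of $\mu$ other than $2$ have sum at most $m$, so
$\mu$ has at most $1+\sqrt{2m}$ distinct parts. Hence
$h(E_\mu\Gamma_b)\le2^{\sqrt{2m}}\|E_\mu B_b\|^2$. Summing (\ref{row}) over $\mu$
gives (\ref{hE'}).

\step It remains to show $\|T^{1/2}B_b\|^2\le C\frac tN1.05^\ell\beta_y(b)$. For
$v=0$ this follows from Lemma \ref{level}, as $t=\ell+2$. For $v\ge1$ write
$B_b=\sum_{k\ge0}(-1)^kX_k$, where
\[(X_ke_i)(\sigma):=\binom{\fix(\sigma)}{k}\,1_{\{\sigma\text{ adapted to }i\}}.\]
The function $X_ke_i$ is a sum over the $k$--element sets of hub positions. Each
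summand is the indicator of the adapted $\sigma$ fixing that set pointwise, and
is right invariant under permutations of the other $s_1-k$ hub positions. So
$X_ke_i$ has level at most $\ell+k$. From
$\binom{\fix}{k}^2\le4^{-k}9^{\fix}$, (\ref{row}) and (\ref{recol}) we get
$\|X_k\|^2\le4^{-k}\beta_y(b)$. Now apply Lemma \ref{level} and sum
$\|T^{1/2}X_k\|$ over $k$.
\end{proof}

We shall need the elementary bounds $m!/(m-k)!\ge(m/e)^k$ and
$s!\le e\sqrt s\,(s/e)^s$, as well as
\begin{equation}\label{der}
\sum_{\pi\in D_s}m^{|\pi|-s}\le2^s(s/m)^{\lceil s/2\rceil}\qquad(s\le m).
\end{equation}
For (\ref{der}), note that $m^{|\pi|}\le(m/s)^{\lfloor s/2\rfloor}s^{|\pi|}$ on
$D_s$, and that $\sum_{\pi\in S_s}s^{|\pi|}=(s)_s\le(2s)^s$. Put
\[\psi(m):=m!\,\max(1,\sqrt N/m)^m,\qquad\psi(0):=1.\]

\begin{proposition}\label{count}
For each $y\ge9$ there is a constant $C_y$ such that the sum over the types with
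a given value of $j$ satisfies
\[\sum_b2^v\,1.1^{\ell-2j}\beta_y(b)\le C_y\,N^{j+1}(1-1/y)^{-j}\,\psi(t-2j).\]
\end{proposition}
\begin{proof}
Constants may depend on $y$ here. The case $m=0$ is immediate, so let $v\ge1$.
Then $\ell-2j=m-s_1$. We sum over $v$ and over ordered tuples
$(s_2,\ldots,s_v)$, which determine $s_1$. The choice of the letters then
contributes at most the factor $\frac{N^j}{j!}\frac{N^v}{(v-1)!}$.

\step Let $\bar w(s)$ and $w(s)$ be the sums of $y^{\fix+a}v^{|\pi|}$ over $S_s$
and over $D_s$. The exponential generating function of $\bar w$ is
$e^{(y-1)v(z+z^2/2)}(1-z)^{-v}$, so
\begin{equation}\label{w}
w(s)\le\bar w(s)\le s!\,e^{2yv}\binom{s+v-1}{v-1}.
\end{equation}
Using this for $s_1$, we obtain
\[1.1^{m-s_1}\bar w(s_1)\prod_{k=2}^vw(s_k)\le
m!\,C^v\frac{m^{v-1}}{(v-1)!}\prod_{k=2}^v\phi(s_k),\qquad
\phi(s):=\Big(\frac{1.1e}{m}\Big)^sw(s).\]

\step Let $\eta:=(12y)^{-2}$. For $3\le s\le\eta m$ we use
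$v^{|\pi|}\le v\,m^{|\pi|-1}$ and (\ref{der}):
\[\phi(s)\le(6y)^s\frac vm\Big(\frac sm\Big)^{\lceil s/2\rceil}
\le\frac v{m^3}\,\eta^{-2}s^22^{-s}.\]
The sum over these $s$ is at most $Cv/m^3$.

\step For $\eta m<s\le m/2$ we use (\ref{w}) and
$\binom{s+v-1}{v-1}\le1.1^s11^v$ to get $\phi(s)\le C^v\sqrt s\;0.61^s$. The sum
over these $s$ is at most $C^v/m^3$. All $s_k$ with $k\ge2$ are at most $m/2$,
and fewer than $1/\eta$ of them exceed $\eta m$. Consequently
\[\sum_{s_2,\ldots,s_v}\ \prod_{k=2}^v\phi(s_k)\le C^v(v/m^3)^{v-1}.\]

\step Since $v^{v-1}\le e^v(v-1)!$, the sum in the proposition is at most
\[CN^{j+1}(1-1/y)^{-j}\,m!\sum_{1\le v\le m/3}
\frac{(CN/m^2)^{v-1}}{(v-1)!}.\]
Finally $(N/m^2)^{v-1}\le\max(1,\sqrt N/m)^m$.
\end{proof}

\section{Times Short Compared with the Dimension}\label{s4}

We split the types into two classes $\cL$ and $\cF$, where $\cF$ is the
complement of
\[\cL:=\begin{cases}\emptyset&t<2\sqrt N,\\
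\{b\mid j\le\sqrt N/10\}&2\sqrt N\le t\le6\sqrt N,\\
\text{all types}&t>6\sqrt N.\end{cases}\]
Correspondingly $\Gamma_0=\Gamma_\cL+\Gamma_\cF$. Errors will be measured
against
\[H:=N^{t/2}+Nt!\;1_{\{t\ge2\sqrt N\}}.\]

\begin{lemma}\label{dom}
\begin{enumerate}
\item $\sum_{b\in\cL}2^{j+v}1.1^\ell\beta_9(b)\le CNt!$.
\item If $t\le6\sqrt N$, then $h(E\Gamma_\cL)+h(E'\Gamma_\cF)\le CN^{-1/2}H$.
\end{enumerate}
\end{lemma}
\begin{proof}
\step By Prop.\ \ref{count} the sum in Part 1 is at most
$CN\sum_j(3N)^j\psi(m)$, taken over the $j$ occurring in $\cL$. If
$t\le6\sqrt N$, then $m\ge1.8\sqrt N$, so
$\psi(m)=m!\le t!\,(3.24N)^{-j}$. If $t>6\sqrt N$, then
$\psi(m)\le t!\,(e/t)^{2j}$. This is clear for $m\ge\sqrt N$, and otherwise
$\psi(m)\le N^{m/2}\le(t/e)^m$. As $3e^2<36$, both cases give a convergent
geometric series.

\step From now on $t\le6\sqrt N$. In (\ref{hE}) we have $a=m/2$ and
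$\binom{a+j}{j}\le2^{a+j}$. So $h(E\Gamma_b)\le2^j(2/9)^{m/2}\beta_9(b)$, and
Part 1 gives $h(E\Gamma_\cL)\le Ce^{-c\sqrt N}H$.

\step Next consider $h(E'\Gamma_b)$ for $q:=m/\sqrt N\le\delta$, where
$\delta<1$ is a small constant. It vanishes for $m=0$. By (\ref{hE'}), the types
with given $m\ge3$ and $v$ contribute at most
\[N^{t/2}\,2^m\sum_{s_1+\cdots+s_v=m}\ \sum_{\pi\text{ not a pairing}}
N^{v-m/2}\,\frac{t^a}{a!}\,\frac{v^{|\pi|}}{v!},\]
where now the $s_k\ge3$ are in arbitrary order. We have
$t^a/a!\le C^mq^{-a}$ and $v^{|\pi|}/v!\le e^mm^{|\pi|-v}$. So each summand is at
most
\[C^m\,q^{m-2v-a}\,m^{|\pi|+v-m}.\]
A derangement of $s\ge3$ points has at most $s-2$ two-cycles, and at most $s-3$
if it is not a pairing. Hence $m-2v-a\ge\max(1,m/2-2v)$. By (\ref{der}),
$\sum_{\pi\in D_s}m^{|\pi|+1-s}\le2^ss^2/m\le8^s/m$. There are at most $2^m$
compositions of $m$. Distinguishing $v\ge m/8$ from $v<m/8$, we find that the
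total is at most
\[N^{t/2}\sum_{3\le m\le\delta\sqrt N}C^m\big(q\,m^{-m/8}+q^{\max(1,m/4)}\big).\]
Here $C$ is absolute. We fix $\delta$ with $C\delta^{1/4}\le\frac12$. Extracting
one factor $q=m/\sqrt N$ from each term shows that the total is
$O(N^{(t-1)/2})$.

\step For the remaining $b\in\cF$ we have $N^j\psi(m)\le e^{-c\sqrt N}H$, with
$c$ depending only on $\delta$. Indeed, for $\delta\sqrt N<m\le2\sqrt N$,
\[N^j\psi(m)\le e\sqrt m\,(2/e)^mN^{t/2}.\]
For $m>2\sqrt N$ we have $j>\sqrt N/10$ and $N^j\psi(m)\le4^{-j}t!$. Now fix $y$
so large that $(1-1/y)^{-3}\le e^{c/2}$, and recall that $j\le3\sqrt N$. By
(\ref{hE'}), (\ref{recol}) and Prop.\ \ref{count}, these types contribute at most
$Ct\,2^{\sqrt{2t}}Ne^{-c\sqrt N/2}H$.
\end{proof}

\begin{lemma}\label{loop}
Uniformly in $2\sqrt N\le t\le N/100$,
\[\tr(\cZ\Gamma_\cL)=(\kappa_N(t)+o(1))\,Nt!.\]
\end{lemma}
\begin{proof}
\step Let $\tau=(1,2,\ldots,t)$ and $d(k):=|D_k|$, with $d(0)=1$. By invariance,
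\[\tr(\cZ\Gamma_b)=\sum_{i\text{ of type }b}|S(i)\cap S(i\circ\tau)\cap D_t|
=\sum_{i\text{ of type }b}\ \prod_{p,q\in[N]}d(n_{pq}),\]
where $n_{pq}$ is the number of $k$ (mod $t$) with $(i_k,i_{k+1})=(p,q)$. By
(\ref{hb}) and Lemma \ref{dom}, the $b\in\cL$ with $\ell>\ell_0$ contribute
$O(1.1^{-\ell_0}Nt!)$. So it suffices to evaluate the contribution of each fixed
$\ell$. For large $N$ all types with this $\ell$ belong to $\cL$.

\step There are $N$ choices of the hub. The other positions form $r\le\ell$
maximal cyclic intervals, and we call the subwords on them {\em excursions}. A
given list of $r$ excursions, ordered by starting position, can be placed in
$(1+o(1))t^r/r!$ ways. The transitions from hub to hub give the factor
\[d(t-\ell-r)=(1+o(1))\,e^{-1}t!\;t^{-\ell-r},\]
and the product of the other factors is bounded. There are
$O(N^{(\ell-1)/2})$ lists with fewer than $\ell/2$ distinct letters. As
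$t\ge2\sqrt N$, they contribute $o(Nt!)$.

\step In the other lists $\ell=2j$ and every letter occurs twice. Since
$d(1)=0$, the two occurrences must have the same successor and the same
predecessor. Following them forwards and backwards to the hub, we see that the
excursions come in identical pairs, with no letter repeated inside an excursion.
The other factors then equal $d(2)=1$. For $j\ge1$ and $r=2k$ there are
$(1+o(1))(2k-1)!!\binom{j-1}{k-1}N^j$ such lists. So $\ell=2j$ contributes
\[e^{-1}Nt!\,\Big(z^j\sum_{k=1}^j\frac1{2^kk!}\binom{j-1}{k-1}+o(1)\Big),
\qquad z:=\frac N{t^2}\le\frac14,\]
while $\ell=0$ contributes $(e^{-1}+o(1))Nt!$. Summation over $j$ gives the
factor
\[\sum_{k\ge0}\frac1{2^kk!}\Big(\frac z{1-z}\Big)^k
=\exp\Big(\frac N{2(t^2-N)}\Big),\]
as claimed.
\end{proof}

\begin{proposition}\label{short}
Uniformly in the indicated ranges,
\[R_N(t)=\begin{cases}
G_N(t)+o(N^{-t/2})&2\le t<2\sqrt N,\\
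G_N(t)+o(N^{-t/2})+(\kappa_N(t)+o(1))L_N(t)&2\sqrt N\le t\le6\sqrt N,\\
\big(\kappa_N(t)+o(1)+O(t/N)\big)L_N(t)&6\sqrt N<t\le N/100.
\end{cases}\]
\end{proposition}
\begin{proof}
\step From (\ref{hb}), Lemma \ref{dom} and $j+v\le\ell+1$ we get
\begin{equation}\label{errL}
h(T\Gamma_\cL)+\frac tN\sum_{b\in\cL}(j+v)\,h((1+T)\Gamma_b)
\le C\,\frac tN\,Nt!\;1_{\{t\ge2\sqrt N\}}.
\end{equation}
If $t>6\sqrt N$, then $\Gamma_0=\Gamma_\cL$. By Prop.\ \ref{trace}, (\ref{pos})
and Lemma \ref{centre}, the left side of (\ref{errL}) bounds
$|(N)_tR_N(t)-\tr(\cZ\Gamma_\cL)|$. Lemma \ref{loop} now gives the third line.

\step Let $t\le6\sqrt N$. Then $\|T\|\le C$ and $N^t\le(N)_t\le CN^t$. Lemma
\ref{pair} gives $h(E(\Gamma_0-\Gamma))=o(H)$. Lemmas \ref{centre} and \ref{dom}
and (\ref{errL}) give
\[h(E'(\Gamma_0-\Gamma))\le\frac tN\sum_{b\in\cL}(j+v)h(\Gamma_b)
+36\,h(E'\Gamma_\cF)=o(H).\]
So we may replace $\Gamma$ by $\Gamma_0$ in Prop.\ \ref{trace}. Using
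(\ref{errL}) once more,
\[(N)_tR_N(t)=\tr(\cZ\Gamma_\cL)+\tr(\cZ(1+T)\Gamma_\cF)+o(H).\]

\step We have $h(E'\Gamma_\cF)=o(H)$ and $h(E\Gamma_\cF)=g(N)+o(H)=O(H)$. Write
$\Gamma_\cF=E\Gamma_\cF E+E'\Gamma_\cF+E\Gamma_\cF E'$. By (\ref{cs}) the last
two terms contribute at most $C\big(h(E'\Gamma_\cF)h(\Gamma_\cF)\big)^{1/2}=o(H)$
to the trace. The first term vanishes for odd $t$. For even $t$, by (\ref{xi})
and Lemma \ref{pair}, it contributes
\[(N)_t\,\ip{\xi}{W\xi}\,h(E\Gamma_\cF)=(N)_tG_N(t)+o(H).\]
With Lemma \ref{loop} this proves the first two lines.
\end{proof}

\section{Large Values of the Norm}\label{s5}

This section and the next do not use Sections \ref{s2}--\ref{s4}, and auxiliary
letters receive new meanings. Put $n:=N-1$. For a unitary matrix $V$ of any
size, $A(V)$ is formed from $V$ as $A$ is from $U$. We rely on three known
facts.
\begin{itemize}
\item[(F1)] $\bE\|A\|^6\le CN^{-2}$ (\cite{B2}, Lemma 1).
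\item[(F2)] If $f:U(N)\to\bR$ is $\Lambda$--Lipschitz for the Hilbert--Schmidt
norm, then $\bP(f\ge\bE f+r)\le\exp(-cNr^2/\Lambda^2)$ for $r>0$, with $c$
absolute \cite{MM}.
\item[(F3)] For $2k\le N$, a $k\times k$ submatrix $Z$ of $U$ has density
proportional to $\det(1-Z^*Z)^{N-2k}$ on $\{\|Z\|\le1\}$ (see \cite{Co}).
\end{itemize}
The normalizing factor in (F3) is at most $C_kN^{k^2}$, as one sees by
integrating over $\|Z\|_{\rm HS}^2\le1/N$. Also, $Z\mapsto Z^*Z$ takes Lebesgue
measure on complex square matrices to a multiple of Lebesgue measure on positive
matrices. Hence, using scaling for the second formula, for $0<\vep\le1$
\begin{equation}\label{corner}
\begin{split}
\bP(\det(1-Z^*Z)\le\vep)&\le C_kN^{k^2}\vep^{N-2k},\\
\bP(1-Z^*Z\le\vep)&=\vep^{k(N-k)}.
\end{split}
\end{equation}
In particular $\bP(M_{11}\ge y)=(1-y)^n$.

For $0<\delta\le1$ let $Y_\delta$ be the supremum of $\max(\|Aw\|,\|A^Tw\|)$ over
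real vectors $w$ with $\|w\|\le1$ and $\|w\|_\infty\le\delta$. Thus
$Y_1=\|A\|$.

\begin{lemma}\label{flat}
For $r\ge CN^{-1/3}$ and $0<\delta\le1$,
$\ \bP(Y_\delta\ge r)\le\exp(-cNr^2/\delta^2)$.
\end{lemma}
\begin{proof}
$Mw$ is the diagonal of $U\operatorname{diag}(w)U^*$, and similarly for $M^Tw$.
So $Y_\delta$ is a $2\delta$--Lipschitz function of $U$. Its mean is
$O(N^{-1/3})$ by (F1), and (F2) applies.
\end{proof}

\begin{remark}
Already this lemma gives $0\le\bE\tr(M^TM)^t-1\le N(4^{-t}+e^{-cN})$. That
implies Berkolaiko's conjecture on the speed of convergence, which is stated for
$M^TM$ (\cite{B2}, Conjecture 3). The work below is needed for the exact rate
and the prefactor.
\end{remark}

Next we separate one entry from the rest of the matrix. Let $x$, $v$, $V$ be
independent, where $\bP(x\ge y)=(1-y)^n$, $v$ is a uniform unit vector in
$\bC^n$, and $V$ is Haar distributed in $U(n)$. Conditioning on the first row
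shows that, up to a scalar phase which does not affect $M$, we may take
\[U=\begin{pmatrix}1&0\\0&V\end{pmatrix}
\begin{pmatrix}\sqrt x&\sqrt{1-x}\,v^*\\-\sqrt{1-x}\,v&1-(1-\sqrt x)vv^*\end{pmatrix}.\]
The vector $u:=Vv$ is uniform and independent of $v$. Set
\[p:=(|v_k|^2-1/n)_k,\qquad q:=(|u_k|^2-1/n)_k,\qquad
Q:=\max(\|u\|_4^2,\|v\|_4^2).\]
Then $\|p\|,\|q\|\le Q\le1$. The function $\|v\|_4$ is $1$--Lipschitz with mean
at most $(2/n)^{1/4}$, so (F2) gives
\begin{equation}\label{Q}
\bP(Q\ge r)\le2e^{-cnr}\qquad(r\ge6n^{-1/2}).
\end{equation}

\begin{lemma}\label{block}
With respect to the orthogonal decomposition
$\one^\perp=\bR Pe_1\oplus\{w\in\one^\perp\mid w_1=0\}$,
\[A|_{\one^\perp}=\begin{pmatrix}1-\frac Nn(1-x)&\sqrt{N/n}\,(1-x)\,p^T\\
\sqrt{N/n}\,(1-x)\,q&A'\end{pmatrix},\]
where $\|A'-A(V)\|\le3(1-x)Q$. Consequently
\begin{equation}\label{near}
\|A-xe_1e_1^T\|\le\|A(V)\|+5(1-x)Q+2N^{-1/2}.
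\end{equation}
\end{lemma}
\begin{proof}
The first row and column are read off from $U$, using $\|Pe_1\|^2=n/N$. The
lower right block of $U$ is $V-\gamma uv^*$ with $\gamma=1-\sqrt x\le1-x$. Its
squared moduli are
\[|V_{kl}|^2-2\gamma\operatorname{Re}(u_k\overline{V_{kl}}\,\overline{v_l})
+\gamma^2|u_k|^2|v_l|^2.\]
The last two terms define matrices of norm at most
$2\gamma\|u\|_\infty\|v\|_\infty\le2\gamma Q$ and $\gamma^2Q^2$. For
(\ref{near}), note that the upper left entry is within $1/n$ of $x$, and that the
projections onto $e_1$ and $Pe_1$ are at distance $N^{-1/2}$.
\end{proof}

To allow arbitrarily long times we need estimates which stay uniform as $\|A\|$
approaches $1$.

\begin{lemma}\label{one}
There are absolute constants $\vep_1>0$ and $N_1$ such that for
$0<\vep\le\vep_1$ and $N\ge N_1$
\[\bP\big(\|A\|\ge1-\vep,\ \max_{i,j}M_{ij}<1-\vep^{0.9}\big)\le\vep^{3N/2},
\qquad\bP(\|A\|\ge1-\vep)\le\vep^{N/2}.\]
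\end{lemma}
\begin{proof}
Let $\delta:=\vep^{0.01}$. By Lemma \ref{flat} we may assume $Y_\delta<1/2$, at
the cost of a probability $\vep^{2N}$. If $\|A\|\ge1-\vep$, there are real unit
vectors $w,w'\perp\one$ with $\ip{w}{Mw'}\ge1-\vep$. Since $M$ is doubly
stochastic, this means
\[\sum_{i,j}M_{ij}(w_i-w'_j)^2\le2\vep.\]
As $Y_\delta<1/2$, we have $\|w'\|_\infty>\delta$. Changing both signs if
necessary, we assume $\max_jw'_j>\delta$.

At most $8/\delta^2$ coordinates of $w$ and $w'$ exceed $\delta/2$. So some open
subinterval of $(\delta/2,\delta)$ of length $\delta^3/18$ contains none of them.
Let $I$ and $J$ index the coordinates of $w$ and $w'$ above this interval. Then
$\emptyset\ne J\ne[N]$, and the entries of $M$ on
$(I\times J^c)\cup(I^c\times J)$ have sum at most
$648\,\vep\delta^{-6}\le\vep^{0.9}$. The difference of the sums over the two
rectangles is the integer $|I|-|J|$, so $|I|=|J|=:k$. Passing to complements if
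necessary, we have $1\le k\le N/2$.

The submatrix $Z$ of $U$ on $I\times J$ satisfies $1-Z^*Z\le\vep^{0.9}$. For
$k=1$ this gives an entry $M_{ij}\ge1-\vep^{0.9}$. By (\ref{corner}), the
probability that such a submatrix exists with $k\ge2$ is at most
$4^N\vep^{1.8(N-2)}$. This proves the first bound. The second follows on adding
$N^2\vep^{0.9n}$.
\end{proof}

For $\eta>0$ define the events
\[\Omega_{ij}:=\{\|A-M_{ij}e_ie_j^T\|\le\eta\}.\]

\begin{proposition}\label{loc}
For $y_0,\eta\in(0,1)$ there is $c>0$ such that, for large $N$ and all
$y\in[y_0,1)$,
\[\bP\big(\|A\|\ge y\text{ and no }\Omega_{ij}\text{ occurs}\big)
\le e^{-cN}(1-y)^n.\]
\end{proposition}
\begin{proof}
\step First let $\vep:=1-y\le\vep_0$, where $\vep_0$ is small in terms of $\eta$.
By Lemma \ref{one} we may assume that some entry of $M$ is at least
$1-\vep^{0.9}$. Rows and columns can be permuted independently, so at the cost
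of a factor $N^2$ this entry is $x=M_{11}$. By Lemma \ref{one} for $V$,
\[\bP\big(x\ge1-\vep^{0.9},\ \|A(V)\|\ge1-\vep^{0.8}\big)\le\vep^{1.3n},\]
so we may also assume $\|A(V)\|<1-\vep^{0.8}$. Then
$\|A'\|\le x-\vep^{0.8}/2$. We bound $\|A\|$ by the norm of the $2\times2$ matrix
of the norms of the blocks in Lemma \ref{block}, and get
\[\|A\|\le x+4\vep^{-0.8}(1-x)^2\le x+4\vep_0^{0.1}(1-x).\]
Thus $\|A\|\ge y$ forces $1-x\le\vep/(1-4\vep_0^{0.1})$. By (\ref{near}), failure
of $\Omega_{11}$ forces $\|A(V)\|\ge\eta/2$. These two conditions are
independent, and by Lemma \ref{flat} their joint probability is at most
\[\vep^n(1-4\vep_0^{0.1})^{-n}e^{-c\eta^2n}.\]
This suffices once $\vep_0$ is small enough. We now fix $\vep_0$.

\step Let $y_0\le y\le1-\vep_0$. Put $\zeta:=\min(\eta\vep_0/12,y_0/4)$ and
$K:=\log(2/\vep_0)$. By Lemma \ref{flat} we can fix $\delta\le\zeta/(8K)$ with
$\bP(Y_\delta>\zeta/8)\le e^{-KN}$. Put $\theta:=\zeta\delta^2/2$ and
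$k:=\lceil K/\theta\rceil$. By (\ref{corner}), outside an event of probability
at most $e^{-cN}(1-y)^n$ we have $Y_\delta\le\zeta/8$ and
\begin{equation}\label{det}
\det(1-Z^*Z)>(1-y)(1-\zeta)\ge e^{-K}
\end{equation}
for every $k\times k$ submatrix $Z$ of $U$. We show that then $\|A\|\ge y$
implies some $\Omega_{ij}$.

\step Let $S$ be obtained from $M$ by replacing the entries $\le\theta$ by zero.
Since $\det(1-Z^*Z)\le\exp(-\|Z\|_{\rm HS}^2)$, (\ref{det}) shows that $S$ has
fewer than $k$ nonzero entries, with sum at most $K$. They lie in one
$k\times k$ submatrix. By Hadamard's inequality the row sums $r_i$ and column
sums $r'_j$ of $S$ satisfy
\begin{equation}\label{had}
\prod_i(1-r_i)>(1-y)(1-\zeta),\qquad\prod_j(1-r'_j)>(1-y)(1-\zeta).
\end{equation}
Split a unit vector into its coordinates of modulus $>\delta$ and the rest. The
first part has $\ell^1$ norm at most $1/\delta$, and the entries of $A-S$ have
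modulus at most $\theta$. Doing this on both sides of $\ip{w}{(A-S)w'}$ gives
\[\|A-S\|\le\theta\delta^{-2}+2(Y_\delta+\delta K)\le\zeta.\]

\step Hence $(y-\zeta)^2\le\|S\|^2\le\max_ir_i\cdot\max_jr'_j$. By (\ref{had})
both maxima are at most $y+\zeta$, so both are at least $y-3\zeta$. Let them be
attained at $i$ and $j$. By (\ref{had}) again, the rows other than $i$ have total
sum at most
\[\log\frac{1-y+3\zeta}{(1-y)(1-\zeta)}\le\frac{5\zeta}{\vep_0},\]
and the same holds for the columns other than $j$. Therefore
$\|A-M_{ij}e_ie_j^T\|\le\zeta+10\zeta/\vep_0+\theta\le\eta$.
\end{proof}

\section{The Second Eigenvalue}\label{s6}

Let $\rho$ be the spectral radius of $A$, that is, the modulus of the second
eigenvalue of $M$.

\begin{theorem}\label{tail}
Fix $y_0\in(0,1)$. Uniformly in $y\in[y_0,1)$,
\[\bP(\rho\ge y)=\frac Ne\,(1-y)^{N-1}\big(1+O(N^{-1/3})\big).\]
\end{theorem}
\begin{proof}
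\step Fix $\eta\le y_0^2/10$, small in terms of $y_0$. On $\Omega_{ij}$ with
$i\ne j$ we have $\rho^2\le\|A^2\|\le3\eta<y_0^2$. On $\Omega_{ii}$ every
eigenvalue of $A$ is within $\eta$ of $0$ or of $M_{ii}$. Put
$\Omega_i:=\Omega_{ii}\cap\{M_{ii}\ge y_0/2\}$. Prop.\ \ref{loc} gives
\begin{equation}\label{off}
\bP(\rho\ge y\text{ and no }\Omega_i\text{ occurs})\le e^{-cN}(1-y)^n.
\end{equation}
The $\Omega_i$ are disjoint, since on $\Omega_i$ the other diagonal entries of
$M$ are at most $\eta+1/N$. So it suffices to show
\begin{equation}\label{on}
\bP(\Omega_1,\ \rho\ge y)=e^{-1}(1-y)^n\big(1+O(N^{-1/3})\big).
\end{equation}

\step On $\Omega_1$ the discs of radius $\eta$ around $0$ and $x$ are disjoint.
By continuity of the spectrum along the segment from $xe_1e_1^T$ to $A$, the
second disc contains exactly one eigenvalue. It is real, and thus equals $\rho$.
On $\Omega_1$ we also have $\|A'\|\le\eta$ and $(1-x)\|p\|\le\eta$, and so
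$\|(\rho-A')^{-1}\|\le4/y_0$. Taking the Schur complement in Lemma \ref{block}
gives
\begin{equation}\label{schur}
1-\rho=\frac Nn(1-x)(1-\omega),\qquad\omega:=(1-x)\ip{p}{(\rho-A')^{-1}q}.
\end{equation}
With $(\rho-A')^{-1}=\rho^{-1}+\rho^{-1}A'(\rho-A')^{-1}$ we find
$|\omega|\le\bar\omega$, where
\[\bar\omega:=\frac{16}{y_0^2}\min\Big\{\eta Q,\ Q^2,\
|\ip pq|+Q^2\big(\|A(V)\|+3Q\big)\Big\}.\]
This variable is defined everywhere and is independent of $x$. For small $\eta$
it is at most $1/2$.

\step If $Q\le6n^{-1/2}$, then $n\bar\omega\le C$ by the second entry of the
minimum. For larger $Q$ we use the first entry and (\ref{Q}). For small $\eta$
this gives $\bE e^{4n\bar\omega}\le C$.

The vectors $p$ and $q$ are independent and centred. Their covariance is
$\frac1{n(n+1)}$ times an orthogonal projection, so $\bE\ip pq^2\le n^{-3}$. The
third entry, (\ref{Q}), (F1) and H\"older's inequality now give
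$\bE(n\bar\omega)^2\le CN^{-2/3}$. Therefore
\[\bE(1-\bar\omega)^{-n}\le1+\bE\big(2n\bar\omega\,e^{2n\bar\omega}\big)
\le1+CN^{-1/3}.\]

\step By (\ref{schur}), the event in (\ref{on}) implies
$1-x\le\frac nN\frac{1-y}{1-\bar\omega}$. Integrating over $x$ first, we bound
its probability by $(n/N)^n(1-y)^n\,\bE(1-\bar\omega)^{-n}$.

Conversely, the event $\cG:=\{\|A(V)\|+5Q\le\eta/2\}$ is independent of $x$. It
has probability $1-O(e^{-cN})$, and it implies $\Omega_{11}$ by (\ref{near}). If
$\cG$ holds and $1-x\le\frac nN\frac{1-y}{1+\bar\omega}$, then $x\ge y$. So
$\Omega_1$ holds, and $\rho\ge y$ by (\ref{schur}). This gives the lower bound
\[(n/N)^n(1-y)^n\,\bE\big(1_\cG(1+\bar\omega)^{-n}\big)
\ge(n/N)^n(1-y)^n\big(\bP(\cG)-\bE\,n\bar\omega\big).\]
Since $(n/N)^n=e^{-1}(1+O(1/N))$, (\ref{on}) follows.
\end{proof}

\begin{proposition}\label{long}
Fix $\vep>0$. Uniformly in $t\ge\vep N$,
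\[R_N(t)=e^{-1}L_N(t)\big(1+O(N^{-1/3})\big).\]
\end{proposition}
\begin{proof}
With $y_0:=\vep/(2e(1+\vep))$ we have
\[\int_0^1ty^{t-1}(1-y)^n\,dy=\frac{L_N(t)}N
\ge\Big(\frac t{e(N+t)}\Big)^t\ge(2y_0)^t.\]
So errors of size $O(Ny_0^t)$ are negligible. Take the events $\Omega_i$ of the
preceding proof for this $y_0$. Outside their union we use
$|\tr A^t|\le N\rho^t$. Integrating (\ref{off}) against $ty^{t-1}dy$ shows that
this part of $\bE\tr A^t$ has modulus at most $Ny_0^t+e^{-cN}L_N(t)$. On
$\Omega_i$ we have $|\tr A^t-\rho^t|\le N\eta^t\le Ny_0^t$. Finally, integration
of (\ref{on}) gives
\[\sum_{i=1}^N\bE(\rho^t1_{\Omega_i})
=e^{-1}L_N(t)\big(1+O(N^{-1/3})\big)+O(Ny_0^t),\]
which completes the proof.
\end{proof}

\section{The Asymptotic Formula}\label{s7}

We can now put the ranges together.

\begin{theorem}\label{main}
As $N\to\infty$, uniformly over the integers $t$ in each range,
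\[\Dm(t)-1=\begin{cases}
G_N(t)+o(N^{-t/2})&2\le t<2\sqrt N,\\[1mm]
G_N(t)+o(N^{-t/2})+(1+o(1))\kappa_N(t)L_N(t)&2\sqrt N\le t<e\sqrt N,\\[1mm]
(1+o(1))\,\kappa_N(t)L_N(t)&t\ge e\sqrt N.
\end{cases}\]
For every fixed $\vep>0$, uniformly in $t\ge\vep N$,
\[\Dm(t)-1=\frac Ne\binom{N+t-1}{t}^{-1}\big(1+O(N^{-1/3})\big).\]
\end{theorem}
\begin{proof}
For $t\ge2\sqrt N$ we have $e^{-1}\le\kappa_N(t)\le e^{-5/6}$. So the first two
lines are contained in Prop.\ \ref{short}, and the last assertion is Prop.\
\ref{long}.

For $2\sqrt N\le t\le6\sqrt N$, Stirling's formula shows that $N^{t/2}L_N(t)$ is
within constant factors of $N^{5/4}\big(t/(e\sqrt N)\big)^t$. Hence
$G_N(t)+N^{-t/2}=o(L_N(t))$ for $e\sqrt N\le t\le6\sqrt N$. By Props.\
\ref{short} and \ref{long}, for every $\vep\in(0,1/100)$,
\[\limsup_{N\to\infty}\ \sup_{t\ge e\sqrt N}
\Big|\frac{R_N(t)}{L_N(t)}-\kappa_N(t)\Big|\le C\vep,\]
with $C$ independent of $\vep$. Letting $\vep\to0$ proves the third line.
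\end{proof}

\begin{corollary}
Let $N\to\infty$.
\begin{enumerate}
\item If $t\ge2$ and $t-t_N\to-\infty$, then $R_N(t)=G_N(t)+o(N^{-t/2})$. If
$t-t_N\to+\infty$, then $R_N(t)\sim\kappa_N(t)L_N(t)$.
\item For fixed $\vep>0$, uniformly in $\tau:=t/N\in[\vep,1]$,
\[\frac tN\Dm(t)-K_N(t)=\frac{\sqrt{2\pi\tau^3(1+\tau)}}{e}\,N^{3/2}
\Big(\frac{\tau^\tau}{(1+\tau)^{1+\tau}}\Big)^N\big(1+O(N^{-1/3})\big).\]
\end{enumerate}
\end{corollary}
\begin{proof}
By the estimate just used, $N^{t/2}L_N(t)$ is bounded above and below by positive
constants at $t=\lfloor t_N\rfloor$. When $t\ge2\sqrt N$ increases by one, this
quantity is multiplied by $\sqrt N(t+1)/(N+t)\ge3/2$. This gives Part 1. Part 2
follows from the last assertion of the theorem, $K_N(t)=t/N$ and Stirling's
formula.
\end{proof}

\end{document}
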